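\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf A short proof of slow finite convergence for the moment-SOS hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Henrion, Le Franc and Magron bounded the parameter values for which a moment-SOS relaxation of given order solves a certain univariate quadratic problem. We obtain stronger bounds from one polynomial identity of degree four and one application of the maximum modulus principle. The sums of squares are explicit, and the lower bound has the optimal exponential rate.
\end{abstract}

\section{Introduction}

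The moment-SOS (sum of squares) hierarchy \cite{l01} associates with a polynomial optimization problem (POP) a sequence of semidefinite relaxations, indexed by their order, whose values bound the global minimum from below. A relaxation whose value equals the minimum is called {\it exact}. Under the usual Archimedean assumption a generic POP has an exact relaxation \cite{n14}, but the required order is hard to predict. A general upper bound on this order appears in \cite{h26}, and conjectures based on high-precision computations in \cite{bk26}. For univariate POPs with no exact relaxation, the decay of the error is studied in \cite{st96,hs26}.

Henrion, Le Franc and Magron \cite{hlm24} showed that the required order is unbounded already in the family
\begin{equation}\label{pop}
\begin{array}{rl}
\min_{x \in \R} & x \\
\mathrm{s.t.} & 1-x^2 \geq 0 \\
 & x+(1-\varepsilon)x^2 \geq 0,
\end{array}
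\end{equation}
where $\varepsilon \in [0,1]$. Their main result \cite[Theorem~1]{hlm24} concerns the threshold $\varepsilon_d$ above which the relaxation of order $d$ is exact. It states that\footnote{We refer throughout to the revised version of \cite{hlm24}. In the first arXiv version this is Theorem~3, whose statement has $(4e)^d$ where its proof gives $(4e)^{2d}$.}
\begin{equation}\label{old}
\left(1+2d(4e)^{2d}\right)^{-1} \leq \varepsilon_{d+1} \leq 4^{-d} \quad \text{for all } d \in \N.
\end{equation}
For the upper bound, they study the variations of a parametric polynomial of degree $2d+1$, and then invoke the Markov--Luk\'acs (or Fekete) representation of polynomials that are nonnegative on an interval. For the lower bound, they invoke an estimate of Sherstov \cite[Lemma~4.1]{sh12} on the coefficients of a bounded polynomial. We know of no other proof.

This note proves \eqref{old} without any of these three ingredients:
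\begin{itemize}
\item The upper bound comes from iterating identity \eqref{key} below, which yields the SOS decomposition itself (Proposition~\ref{prop:upper}).
\item The lower bound comes from a classical argument of Bernstein, which involves no estimate of coefficients (Proposition~\ref{prop:lower}).
\end{itemize}
Both bounds improve as a result (Theorem~\ref{th:bounds}): the base $4$ becomes $9$, and the base $(4e)^2 \approx 118$ becomes $(3+2\sqrt2)^2 \approx 34$.

\section{POP relaxations and thresholds}

Let $\N=\{0,1,2,\ldots\}$, and write $\Sigma[x]_{2d}$ for the set of sums of squares of real polynomials of degree at most $d$. For $\varepsilon \in (0,1]$, POP \eqref{pop} has feasible set $[0,1]$ and minimum $0$. An SOS certificate of this value at relaxation order $d+1$ is an identity
\begin{equation}\label{sos}
\begin{gathered}
x = q(x) + r(x)(1-x^2) + s(x)\left(x+(1-\varepsilon)x^2\right), \\
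q \in \Sigma[x]_{2d+2}, \quad r,s \in \Sigma[x]_{2d}.
\end{gathered}
\end{equation}
As in \cite{hlm24}, the thresholds are defined for $d \in \N$ by
\[
\varepsilon_{d+1} := \inf\{\varepsilon \in [0,1] : \text{\eqref{sos} has a solution } (q,r,s)\}.
\]
This definition is the only fact about the hierarchy that we use.

\section{Analysis}

Set $\lambda := 3-2\sqrt2$, so that $1/6<\lambda<1$ and $\lambda+\lambda^{-1}=6$.

\begin{theorem}\label{th:bounds}
Every $d \in \N$ satisfies
\begin{equation}\label{new}
\lambda^{2d} \leq \varepsilon_{d+1} \leq 1-\cos\frac{\pi}{2\cdot 3^d}.
\end{equation}
In particular, \eqref{old} holds.
\end{theorem}

To see that \eqref{new} implies \eqref{old}, note that all four bounds equal $1$ when $d=0$. When $d \geq 1$, use $\lambda>1/(4e)$ and $1-\cos\frac{\pi}{2\cdot3^d} \leq \frac{\pi^2}{8}\,9^{-d} < 4^{-d}$. The two inequalities in \eqref{new} are Propositions~\ref{prop:upper} and~\ref{prop:lower}.

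\subsection{Upper bound}

Expanding gives $(1-2cx)^2(x+cx^2) = x-3cx^2+4c^3x^4$ for every $c \in \R$, that is,
\begin{equation}\label{key}
x+(4c^3-3c)x^2 = 4c^3x^2\,(1-x^2) + (1-2cx)^2\,(x+cx^2).
\end{equation}

\begin{proposition}\label{prop:upper}
Let $d \in \N$ and $c_d := \cos\frac{\pi}{2\cdot3^d}$. Then \eqref{sos} has a solution with $\varepsilon = 1-c_d$ and $q=0$.
\end{proposition}

\begin{proof}
We construct by induction $r_d,s_d \in \Sigma[x]_{2d}$ such that
\[
x = r_d\,(1-x^2)+s_d\,(x+c_dx^2).
\]
As $c_0=0$, we start with $r_0=0$ and $s_0=1$. By the triple-angle formula, $c:=c_{d+1}>0$ satisfies $4c^3-3c=c_d$. So $x+c_dx^2$ is the left-hand side of \eqref{key}, and substituting the right-hand side gives the next identity, with
\[
r_{d+1} = r_d+4c^3x^2s_d, \qquad s_{d+1} = (1-2cx)^2s_d.
\]
Both polynomials belong to $\Sigma[x]_{2d+2}$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
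Let $d \in \N$ and $\varepsilon \in [0,1]$. If \eqref{sos} has a solution, then $\varepsilon \geq \lambda^{2d}$.
\end{proposition}

\begin{proof}
Setting $x=-1$ in \eqref{sos} gives $\varepsilon s(-1) \geq 1$. For $x \in (0,1]$, \eqref{sos} gives $x \geq s(x)\,x$, so $0 \leq s \leq 1$ on $[0,1]$ by continuity. Since $\deg s \leq 2d$,
\[
p(z) := z^{2d}\, s\!\left(\frac{2-z-z^{-1}}{4}\right)
\]
is a polynomial in $z$. At $z=e^{i\theta}$ the argument of $s$ is $(1-\cos\theta)/2 \in [0,1]$. Hence $|p| \leq 1$ on the unit circle, and by the maximum modulus principle also inside it. At $z=\lambda$ the argument of $s$ is $-1$, and therefore
\[
\lambda^{2d} \leq \lambda^{2d}\,\varepsilon s(-1) = \varepsilon\, p(\lambda) \leq \varepsilon. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{th:bounds}.

\begin{remark}
The lower bound in \eqref{old} can also be had without complex numbers. For $n=2d \geq 2$, Lagrange interpolation at the points $0,\frac1n,\ldots,1$ gives
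\[
s(-1) = \sum_{j=0}^n s(j/n) \prod_{\substack{0\leq k\leq n\\ k \neq j}} \frac{n+k}{k-j}
\leq \sum_{j=0}^n \binom{2n}{n}\binom{n}{j} \leq 8^n < (4e)^{2d}.
\]
\end{remark}

\section{Discussions and further remarks}

\paragraph{Origin of the ideas}
The inequalities $\varepsilon s(-1) \geq 1$ and $0 \leq s \leq 1$ on $[0,1]$, rederived above, are also the starting point of the lower bound in \cite{hlm24}. Passing from an interval to the unit circle to control the growth of a polynomial is the standard proof of Bernstein's lemma, see, e.g., \cite{w35}.

The upper bound in \cite{hlm24} uses the multiplier $s=(ax-1)^{2d}$, which is credited there to P.~Kergus and related to a construction in \cite{ns07}. Our multiplier $s_d=\prod_{k=1}^d(1-2c_kx)^2$ is likewise a product of squared affine factors, and the case $c=\sqrt3/2$ of \eqref{key} is the certificate found for the second relaxation in \cite[\S\,3.2.2]{hlm24}. The new observation is that this certificate belongs to a one-parameter family that can be iterated. Indeed, the cubic coefficient of $(1-ax)^2(x+cx^2)$ is $a(a-2c)$. The choice $a=2c$ cancels it, a multiple of $x^2(1-x^2)$ cancels the quartic term, and what remains is a constraint of the original form.

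\paragraph{Optimality of the exponential rate}
The computations in \cite{hlm24} indicate that $\log \varepsilon_d^{-1}$ grows with slope about $3.5$. The following complement, which is not needed for Theorem~\ref{th:bounds}, shows that Proposition~\ref{prop:lower} is sharp up to a constant factor. Together they give
\[
\log \varepsilon_d^{-1} = 4\log(1+\sqrt2)\,d+O(1), \qquad 4\log(1+\sqrt2) \approx 3.5255.
\]
Here we return to the scheme of \cite{hlm24}, with a Chebyshev multiplier in the spirit of \cite{st96,hs26}. We use the Markov--Luk\'acs theorem, see, e.g., \cite{pr00}: a polynomial of degree at most $2d+2$ that is nonnegative on $[-1,1]$ equals $q+r\,(1-x^2)$ for some $q \in \Sigma[x]_{2d+2}$ and $r \in \Sigma[x]_{2d}$.

\begin{proposition}\label{prop:sharp}
If $d \geq 1$, then $\varepsilon_{d+1} \leq \lambda^{2d-2}$.
\end{proposition}

\begin{proof}
Let $T_n$ be the Chebyshev polynomial, defined by $2T_n\big((z+z^{-1})/2\big)=z^n+z^{-n}$. Its zeros lie in $(-1,1)$, it satisfies $|T_n| \leq 1$ on $[-1,1]$, and $T_n(1)=1$. Put
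\[
s(x) := (1-x)^2\,T_{d-1}(1-2x)^2, \qquad
\varepsilon := \frac{1}{s(-1)} = \left(\lambda^{d-1}+\lambda^{1-d}\right)^{-2} \leq \lambda^{2d-2},
\]
and $f(x) := s(x)(1+(1-\varepsilon)x)$. On $[0,1]$ we have $f(x) \leq (1-x)^2(1+x) \leq 1$. On $[-1,0]$, $f$ is a product of positive affine functions, so $\log f$ is concave. Since $f(-1)=f(0)=1$, it follows that $f \geq 1$ there. Thus
\[
x-s(x)\left(x+(1-\varepsilon)x^2\right) = x\,(1-f(x)) \geq 0 \quad \text{on } [-1,1].
\]
As $s \in \Sigma[x]_{2d}$, the Markov--Luk\'acs theorem provides $q$ and $r$ satisfying \eqref{sos}.
\end{proof}

\end{document}
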